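# The Cost of Client Participation in Personalization by Maximizing Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedMac personalizes a federated model by rewarding, with weight $\lambda$, the correlation between each client model and a global model. We determine how many client activations are needed to solve its objective. We assume $N\ge3$ clients with $\mu$-strongly convex regularized losses, $\kappa=\lambda/\mu\ge2$, and no sparsity penalty on the global model. If the global objective is $\sigma$-strongly convex, the optimal number of activations for relative error $\epsilon$ is $\Theta(\min\{\kappa^{1/4}N^{3/4},N\}\sqrt{\lambda/\sigma}\,\log(1/\epsilon))$, for small $\sigma$ and $\epsilon$. If it is only bounded below, with initial gap $\Delta$, the optimal number for a small gradient norm $\epsilon$ is $\Theta(\min\{\sqrt{\kappa N},N\}\lambda\Delta/\epsilon^2)$. The lower bounds hold for all randomized algorithms and any fixed budget of local gradient or proximal queries, in sufficiently large dimension. The first holds for quadratic losses, in exponentially large dimension. It also shows that the factor $N^{3/4}$ in sum-of-nonconvex optimization is necessary even when every component is individually smooth.

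## 1 Introduction

A federated algorithm pays each time it contacts a client, while computation on a client that is already active is comparatively cheap. Client sampling and local steps are the two usual ways to exploit this.

Liu et al. [1] use both in FedMac, a sparse personalized method that couples client models to a global model through an inner product. Their convergence theorem gives a sublinear rate to a neighborhood of the optimum, whose size depends on the heterogeneity of the clients. We ask how far any algorithm can improve on that theorem.

The answer depends on the sign of the coupling. After a client model is minimized out, the inner product leaves a *concave* function of the global model. Each client therefore contributes a function with curvature at most $\lambda$, but possibly as negative as $\lambda(1-\kappa)$. The lower end of this interval determines how much client sampling can save.

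### 1.1 Main Contributions

For $N\ge3$ and $\kappa\ge2$, define

$$\alpha=\lambda\sqrt{\min\{\kappa,N\}/N}. \tag{1}$$

We show that, at high accuracy and in high dimension, FedMac costs $N$ times as much as a single-machine problem with smoothness $\alpha$.

- If the global objective is $\sigma$-strongly convex with $\sigma\le\alpha/4$, then $\Theta(N\sqrt{\alpha/\sigma}\log(1/\epsilon))$ activations are necessary and sufficient for relative error $\epsilon\le1/4$ (Theorem 1).
- If it is bounded below and $\epsilon^2\le c\alpha\Delta$, then $\Theta(N\alpha\Delta/\epsilon^2)$ activations are necessary and sufficient for gradient norm $\epsilon$ (Theorem 2).

Thus local steps give no worst-case gain beyond exact local solves, and once $\kappa\ge N$, client sampling gives none either.

The main new ingredient is a quadratic instance indexed by *words of clients*. An algorithm can reach a coordinate only if its word is a subsequence of the activation schedule.

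### 1.2 Organization and Main Notations

Section 2 reviews earlier work and Section 3 derives the curvature bounds. Section 4 gives the model and the algorithms, Section 5 the results, and Section 6 the conclusions. Proofs are in the Appendix.

| Definition | Notation |
|---|---|
| Number of clients, dimension | $N$, $d$ |
| Regularized loss of client $i$, its strong convexity | $h_i$, $\mu$ |
| Correlation weight, coupling ratio | $\lambda$, $\kappa=\lambda/\mu$ |
| Personalized model for global model $w$ | $\theta_i(w)$ |
| Global objective, its minimizer | $F$, $w^\star$ |
| Budgets of activations and of local queries | $Q$, $M$ |

Norms are Euclidean, and $c,C$ denote positive absolute constants. A function $f$ has *curvature in $[a,b]$* if $f-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-f$ are both convex.

## 2 Background and Related Work

### 2.1 Personalization by Maximizing Correlation

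Let $h_i=\ell_i+\gamma\phi_\rho$, where $\ell_i$ is the loss of client $i$ and $\phi_\rho$ is the smoothed $\ell_1$-norm of [1]. FedMac minimizes

$$F(w)=\frac1N\sum_{i=1}^NF_i(w),\qquad F_i(w)=\min_\theta\{h_i(\theta)-\lambda\langle\theta,w\rangle\}+\frac\lambda2\|w\|^2. \tag{2}$$

The inner minimizer is $\theta_i(w)$, and we call its computation a *tilted solve*. We set the optional term $\gamma_w\phi_\rho(w)$ to zero, as in the main comparisons of [1], and return to it in Remark 3.

For the quadratic coupling of pFedMe [2], convex losses give convex components. Lower bounds for that coupling appear in [3].

### 2.2 Finite Sums with a Convex Average

For convex smooth components, the optimal dependence on $N$ in the accelerated rate is $N^{1/2}$ [4, 5]. For nonconvex components with a convex average, Katyusha X [6] achieves $N^{3/4}$ and allows different upper and lower curvature bounds. The upper bound in our Theorem 1 is essentially that result, and we prove it only for completeness.

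The known $N^{3/4}$ lower bounds [7, 8, 9] assume *mean-squared* smoothness or similarity and restrict the algorithm by a span condition. Their individual components are $\sqrt N$ times less smooth than the mean-squared constant, so they give only $N^{1/2}$ when every component is bounded. To our knowledge, Theorem 1 is the first to close this gap.

Our instance reduces to Nesterov's chain [10] on vectors that depend only on word length. The treatment of general algorithms is in the spirit of the block Krylov reduction of [11].

### 2.3 Nonconvex Finite Sums

Recursive gradient estimators [12, 13] find stationary points of a sum of $L$-smooth functions with $O(N+\sqrt NL\Delta/\epsilon^2)$ gradients. For (2), this has leading factor $\kappa\sqrt N\lambda$. Condat and Richtárik [14] refine the analysis for weakly convex components, which is the opposite regime to ours.

Peng, Tang and Jia [15] recently proved the matching lower bound for individually smooth components, which corresponds to $\kappa=2$. Theorem 2 determines the dependence on $\kappa$, and it counts activations rather than gradients. Stages that open only after many components have been queried appear in [15, 16]. Hiding a chain by a random rotation follows [4, 17].

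## 3 Towards the Right Curvature Bounds

**Assumption 1.** Each $h_i:\mathbb R^d\to\mathbb R$ is differentiable and $\mu$-strongly convex.

**Proposition 1.** *(a) Under Assumption 1, $G_i=\frac\lambda2\|\cdot\|^2-F_i$ is convex and $\kappa\lambda$-smooth, with $\nabla G_i=\lambda\theta_i$. Hence $F_i$ has curvature in $[\lambda(1-\kappa),\lambda]$.*

*(b) Every function with curvature in $[\lambda(1-\kappa),\lambda/2]$ is the $F_i$ of a loss $h_i$ with curvature in $[\mu,2\lambda]$. This loss is quadratic if $F_i$ is.*

**Remark 1.** Proposition 1 of [1] states that $F_i$ is always at least $\lambda$-strongly convex. This is incorrect, because the minimum in (2) is concave in $w$. For example, $h_i=\frac\mu2\|\cdot\|^2$ gives $F_i=\frac\lambda2(1-\kappa)\|\cdot\|^2$, which is unbounded below for $\kappa>1$. A convergence theorem therefore needs a further hypothesis, and we consider two.

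**Assumption 2.** Either (a) $F$ is $\sigma$-strongly convex, or (b) $F(0)-\inf F\le\Delta$.

Case (a) is compatible with large $\kappa$. For quadratic losses it says that $\lambda I-\frac{\lambda^2}N\sum_i(\nabla^2h_i)^{-1}\succeq\sigma I$. This can hold when different clients are poorly conditioned in different directions.

## 4 Problem Formulation and Algorithms

### 4.1 Problem Formulation

An algorithm repeatedly *activates* one client and sends it any number of queries. A query to client $i$ is a triple $(p,q,z)$ with $p,q\ge0$, $p+q>0$ and $z\in\mathbb R^d$. The answer is $(\theta,h_i(\theta),\nabla h_i(\theta))$, where $\theta$ is the unique solution of

$$p\theta+q\nabla h_i(\theta)=z. \tag{3}$$

This includes gradients ($q=0$), tilted solves ($p=0$) and proximal steps. All choices, including the choice of client, may be random and may depend on all earlier answers. A round with $S$ participating clients counts as $S$ activations.

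A *$(Q,M)$-algorithm* makes at most $Q$ activations and $M$ queries in total. The *activation complexity* of a task is the least $Q$ such that, for some finite $M$, a $(Q,M)$-algorithm succeeds with probability at least $1/2$ on every instance in every dimension.

### 4.2 Algorithms

Put
$$m=\max\{1,\lfloor\sqrt{N/\kappa}\rfloor\},\qquad B=\lceil\kappa m\rceil,\qquad \nu=\lambda/m.$$
Then $\nu\le2\alpha$ and $(m-1)B\le N$. Let $\bar\theta=\frac1N\sum_i\theta_i$. Let $\hat\delta(x,y)$ be the average of $\theta_i(x)-\theta_i(y)$ over $B$ fresh, independent, uniformly sampled clients. It costs $B$ activations, and none if $x=y$.

**Algorithm 1** (one epoch from $w_0$). Set $v_0=\bar\theta(w_0)$. For $k=0,\dots,m-1$, set $w_{k+1}=v_k$, and if $k<m-1$, set $v_{k+1}=v_k+\hat\delta(w_{k+1},w_k)$. The next epoch starts from $w_m$.

**Algorithm 2** (one stage from $y$). Compute $\bar\theta(y)$ and set $x_0=y$. For $k=0,1,\dots$, set
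$$g_k=\lambda\big(x_k-\bar\theta(y)-\hat\delta(x_k,y)\big),\qquad x_{k+1}=\arg\min_x\Big\{\langle g_k,x\rangle+\frac\nu2\|x-y\|^2+\lambda\|x-x_k\|^2\Big\}.$$
After each step, stop with probability $1/m$ and return the last iterate $x^+$.

An epoch costs at most $2N$ activations, and so does a stage in expectation.

Let $G=\frac1N\sum_iG_i$ and $D(x,y)=G(x)-G(y)-\langle\nabla G(y),x-y\rangle\ge0$. Then

$$F(x)=F(y)+\langle\nabla F(y),x-y\rangle+\frac\lambda2\|x-y\|^2-D(x,y). \tag{4}$$

**Lemma 1** (Sampling variance). *The estimator $\hat\delta(x,y)$ has mean $\bar\theta(x)-\bar\theta(y)$, and $\lambda^2\,\mathbb E\|\hat\delta-\mathbb E\hat\delta\|^2\le2\nu D(x,y)$.*

The quantity $D$ that bounds the variance also appears in (4) as extra descent. This allows Algorithm 1 to use step size $1/\lambda$ for every $\kappa$.

## 5 Theoretical Analysis

Throughout this section, $N\ge3$ and $\kappa\ge2$.

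### 5.1 Strongly Convex Global Objective

We describe the hard instance for $\lambda=1$. A *word* is a nonempty string over $\{1,\dots,N\}$ with no two adjacent letters equal. Let $V$ be the set of words of length at most $T$. For a word $v$, let $v^-$ be $v$ without its last letter, with $e_{v^-}=0$ if $v$ has length one. Put $k=\min\{\kappa,N\}$ and $\beta=\sqrt{k(N-1)}/(16N)$. On $\mathbb R^V$ define

$$K_i=\frac1{16}\sum_{v\text{ ends in }i}\Big(k\,e_ve_v^\top+\sqrt k\,(e_ve_{v^-}^\top+e_{v^-}e_v^\top)\Big),\qquad H_i=\Big(\sigma+2\beta+\frac k{16N}\Big)I-K_i.$$

Let $\bar H=\frac1N\sum_iH_i$, and let $(i)$ denote a one-letter word.

**Lemma 2** (Spectrum and solution). *Let $0<\sigma\le1/4$. Then $(1-\kappa)I\preceq H_i\preceq I/2$ and $\bar H\succeq\sigma I$. The solution $x^\star$ of $\bar Hx=\frac1N\sum_ie_{(i)}$ is constant on words of equal length. For every integer $j\ge0$ and all sufficiently large $T$, the words longer than $j$ carry at least a fraction $\frac23\exp(-9j\sqrt{\sigma/\alpha})$ of $\|x^\star\|^2$.*

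**Lemma 3** (Subsequences). *If $t>2Q/N$, then any sequence of at most $Q$ clients contains at most half of the words of length $t$ as subsequences.*

**Theorem 1.** *Consider instances satisfying Assumptions 1 and 2(a), where $0<\sigma\le\lambda/4$.*

*(a) For all $Q$ and $M$ there is a dimension $d$ with the following property. For every $(Q,M)$-algorithm there is an instance with $w^\star\ne0$, whose losses are quadratic with curvature in $[\mu,2\lambda]$, on which the output satisfies*
$$\|\hat w-w^\star\|^2\ge\frac14\exp\Big(-9\Big\lfloor\frac{2Q}N\Big\rfloor\sqrt{\frac\sigma\alpha}\Big)\|w^\star\|^2$$
*with probability at least $0.9$.*

*(b) For $0<\epsilon<1$, $O\big((N+N\sqrt{\alpha/\sigma})\log(2/\epsilon)\big)$ activations suffice to obtain $\|\hat w-w^\star\|\le\epsilon\|w^\star\|$ with probability at least $1/2$.*

*Consequently, for $\sigma\le\alpha/4$ and $\epsilon\le1/4$, the activation complexity is*
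$$\Theta\Big(\min\{\kappa^{1/4}N^{3/4},\,N\}\sqrt{\lambda/\sigma}\,\log(1/\epsilon)\Big).$$

**Remark 2.** At $\kappa=2$, every $F_i$ is $\lambda$-smooth, and one tilted solve gives its value and gradient. Part (a) therefore applies to ordinary finite sums of $\lambda$-smooth quadratics with a $\sigma$-strongly convex average. For $\sigma\le\lambda/4$ and $\epsilon\le1/4$, every randomized method needs
$$\Omega\big(N+N^{3/4}\sqrt{\lambda/\sigma}\,\log(1/\epsilon)\big)$$
component gradients in high dimension. The dimension used is exponential in the depth $T$.

### 5.2 Nonconvex Global Objective

Fix a nondecreasing $C^2$ function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Let $c_0\ge1$ bound $|\chi'|$ and $|\chi''|$. Put $\psi(u)=\int_{-\infty}^u\chi$ and $a=\max\{16,\sqrt{N/\kappa}\}$. For $x\in\mathbb R^{T\times N}$, let $s_0=1$ and $s_t=\frac1N\sum_j\chi(x_{tj})$, and define

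$$f_i(x)=-N\sum_{t=1}^T\Big[a\,\psi\Big(s_{t-1}+\frac{x_{ti}}a\Big)-a\,\psi(s_{t-1})+c_0s_t\Big],\qquad f=\frac1N\sum_if_i.$$

A set $Z$ of index pairs is *closed for $i$* if it contains $(1,i)$, and contains $(t,i)$ whenever it contains more than $N/3$ pairs of row $t-1$. Let $P_Z$ set the coordinates outside $Z$ to zero.

**Lemma 4** (A chain with one-sided curvature).

1. *$f_i(0)=0$, and $f_i$ has curvature in $[-Ca\kappa,Ca]$. It is $\Lambda$-Lipschitz for some $\Lambda\ge\sqrt N$ polynomial in $N$ and $T$.*
2. *$f(x)+\frac14\|x\|^2\ge-(1+c_0)NT$.*
3. *If $s_T<7/8$, then $\|\nabla f(x)+x/2\|^2>N/32$.*
4. *If $Z$ is closed for $i$ and $|x_{tj}|<1/2$ outside $Z$, then $f_i=f_i\circ P_Z$ near $x$.*

**Theorem 2.** *There is $c>0$ such that the following holds whenever $0<\epsilon^2\le c\alpha\Delta$. Consider instances satisfying Assumptions 1 and 2(b).*

*(a) Let $Q\le cN\alpha\Delta/\epsilon^2$. For every $(Q,M)$-algorithm there is an instance, with losses of curvature in $[\mu,2\lambda]$, on which $\|\nabla F(\hat w)\|>\epsilon$ with probability at least $0.9$. Its dimension is polynomial in $M$, $N$ and $\alpha\Delta/\epsilon^2$.*

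*(b) $2N\lceil8\alpha\Delta/\epsilon^2\rceil$ activations suffice to obtain $\|\nabla F(\hat w)\|\le\epsilon$ with probability at least $1/2$.*

*Consequently, the activation complexity is $\Theta\big(\min\{\sqrt{\kappa N},N\}\,\lambda\Delta/\epsilon^2\big)$.*

**Remark 3** (Sparsity terms). The upper bounds use only Proposition 1(a) and exact tilted solves. They hold for every $\gamma\ge0$, and also with the exact $\ell_1$-norm in $h_i$. Adding $\gamma_w\phi_\rho(w)$ with $\gamma_w/\rho\le\lambda$ raises the upper curvature to at most $2\lambda$, which changes only their constants. Since $\phi_\rho$ has curvature in $[0,1/\rho]$, each hard loss can be written as $\ell_i+\gamma\phi_\rho$ with $\ell_i$ strongly convex whenever $\gamma/\rho<\mu$.

## 6 Conclusions

For $\kappa\ge2$, the convergence guarantee of FedMac can be improved to the rates in Theorems 1 and 2, and no further in a dimension-free sense. The saving from client sampling shrinks as the correlation weight grows, and it disappears at $\lambda\approx N\mu$.

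We have not determined the complexity for $1<\kappa<2$. We also leave open whether Theorem 1(a) holds in polynomial dimension.

## References

[1] X. Liu, Y. Li, Q. Wang, X. Zhang, Y. Shao, Y. Geng. Sparse personalized federated learning. arXiv:2107.05330.

[2] C. T. Dinh, N. H. Tran, T. D. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.

[3] F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. NeurIPS, 2020.

[4] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[5] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

[6] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.

[7] D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.

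[8] Y. Han, G. Xie, Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. JMLR, 2024.

[9] D. Lin, Y. Han, H. Ye, Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. NeurIPS, 2023.

[10] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[12] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[13] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[14] L. Condat, P. Richtárik. Convergence analysis of the PAGE stochastic algorithm for weakly convex finite-sum optimization. Preprint, 2025.

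[15] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[16] W. Wu et al. Matching randomized bounds for finite-sum nonconvex-concave optimization. arXiv:2610.16991.

[17] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

## Appendix

Both lower bounds use the following form of a query. Put $w=\nabla h_i(\theta)/\lambda$, so that $\theta=\theta_i(w)=w-\nabla F_i(w)/\lambda$. Then (3) becomes

$$p\big(w-\nabla F_i(w)/\lambda\big)+q\lambda w=z. \tag{5}$$

If $F_i$ has curvature at most $\lambda/2$, the left side is the gradient of a strongly convex function, so the solution $w$ is unique. By (2), the triple $(w,F_i(w),\nabla F_i(w))$ determines the answer.

We construct random instances and condition on the algorithm's random seed. Averaging then gives a fixed hard instance.

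### A.1 Proof of Theorem 1

**Part (a).** Rescale so that $\lambda=1$. Put $j=\lfloor2Q/N\rfloor$ and fix $T>j$ as in Lemma 2. Let $n=|V|$, $L=40n(M+1)$ and $d=nL$.

Identify $\mathbb R^V\otimes\mathbb R^L$ with the $n\times L$ matrices, and let $\mathbf e$ be the first basis vector of $\mathbb R^L$. For a Haar-random isometry $U$ from this space onto $\mathbb R^d$, define
$$F_i(UX)=\tfrac12\langle X,H_iX\rangle-\langle e_{(i)}\otimes\mathbf e,X\rangle.$$
By Lemma 2 and Proposition 1(b), this is an admissible instance, and $w^\star=U(x^\star\otimes\mathbf e)$.

*Step 1: revealing $U$ gradually.* Draw independent standard Gaussian $n\times L$ matrices $\Gamma_1,\dots,\Gamma_{M+1}$. At any time, let $\mathcal S\subseteq V$ be the set of words that are subsequences of the activations so far. Let $\mathcal R\subseteq\mathbb R^L$ be the span of the rows of the matrices $\Gamma_l$ used so far. We keep $U$ defined only on
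$$\mathcal E=\mathbb R^{\mathcal S}\otimes\mathbf e+\mathbb R^V\otimes\mathcal R.$$

- At an activation, update $\mathcal S$ and extend $U$ uniformly at random to the new $\mathcal E$.
- At the $l$-th query, let $z_\perp$ be the component of $z$ orthogonal to $U\mathcal E$. If $z_\perp\ne0$, let $U$ map the normalized projection of $\Gamma_l$ onto $\mathcal E^\perp$ to $z_\perp/\|z_\perp\|$. In either case, add the rows of $\Gamma_l$ to $\mathcal R$ and extend $U$ uniformly to the new $\mathcal E$.

The new $\mathcal E$ contains the old one and $\Gamma_l$, so it contains that projection. Hence $z\in U\mathcal E$ after the update. Treat the output $\hat w$ as one more query vector, and then extend $U$ uniformly to the whole space.

Given the restriction of a Haar isometry to $\mathcal E$, the preimage of a unit vector orthogonal to $U\mathcal E$ is uniform on the unit sphere of $\mathcal E^\perp$. Given that preimage as well, the rest of the isometry is again uniform. Each step therefore samples from the correct conditional law, provided the answers depend only on the revealed part of $U$.

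*Step 2: the answers reveal nothing more.* Suppose client $i$ is active. Then $(i)\in\mathcal S$, and $\mathcal S$ is closed under taking prefixes. If $v\in\mathcal S$ does not end in $i$, it was a subsequence before the current activation. So $vi\in\mathcal S$ whenever $vi\in V$.

It follows that $\mathbb R^{\mathcal S}$, and hence $\mathcal E$, is invariant under $H_i$. The solution of (5) is $w=UX$ with
$$X=\big(p(I-H_i)+qI\big)^{-1}\big(U^{-1}z-p\,e_{(i)}\otimes\mathbf e\big)\in\mathcal E.$$
Also $U^{-1}\nabla F_i(w)=H_iX-e_{(i)}\otimes\mathbf e\in\mathcal E$. The answer is thus determined by the revealed part of $U$.

*Step 3: the error.* At the end, $U^{-1}\hat w\in\mathcal E$. Let $x$ be $x^\star$ with its coordinates in $\mathcal S$ set to zero, and let $\mathbf e'$ be the projection of $\mathbf e$ onto $\mathcal R^\perp$. The tensor $x\otimes\mathbf e'$ is orthogonal to $\mathcal E$, and its inner product with $x^\star\otimes\mathbf e$ is $\|x\|^2\|\mathbf e'\|^2$. Therefore
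$$\|\hat w-w^\star\|^2\ge\|x\|^2\|\mathbf e'\|^2.$$

For every activation sequence, Lemmas 2 and 3 give
$$\|x\|^2\ge\tfrac13\exp\big(-9j\sqrt{\sigma/\alpha}\big)\|x^\star\|^2.$$
The space $\mathcal R$ lies in the span of all rows of $\Gamma_1,\dots,\Gamma_{M+1}$, which is a uniformly random subspace of dimension $L/40$. By Markov's inequality, $\|\mathbf e'\|^2\ge3/4$ with probability at least $0.9$. This proves (a).

**Part (b).** Consider one stage of Algorithm 2, and let $\xi_k=g_k-\nabla F(x_k)$. Since $F$ is convex, (4) gives $D(x,y)\le\frac\lambda2\|x-y\|^2$. By Lemma 1, conditionally on the past, $\xi_k$ has mean zero and $\mathbb E\|\xi_k\|^2\le\lambda\nu\|x_k-y\|^2$.

For any fixed $u$, convexity, (4) and Young's inequality give
$$F(x_{k+1})-F(u)\le\langle g_k,x_{k+1}-u\rangle+\lambda\|x_{k+1}-x_k\|^2+\frac{\|\xi_k\|^2}{2\lambda}-\langle\xi_k,x_k-u\rangle.$$
The quadratic minimized by $x_{k+1}$ has Hessian $(2\lambda+\nu)I$. Comparing its values at $u$ and $x_{k+1}$ yields
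$$\begin{aligned}\mathbb EF(x_{k+1})-F(u)\le{}&\tfrac\nu2\|u-y\|^2+\lambda\,\mathbb E\|u-x_k\|^2-(\lambda+\tfrac\nu2)\,\mathbb E\|u-x_{k+1}\|^2\\&+\tfrac\nu2\,\mathbb E\big(\|x_k-y\|^2-\|x_{k+1}-y\|^2\big).\end{aligned} \tag{6}$$
Taking $u=w^\star$ shows that the second moments grow at most linearly in $k$, so all expectations below are finite.

Let $\tau\ge1$ be the geometric number of steps, so that $x^+=x_\tau$. For every $\varphi\ge0$,
$$\mathbb E\varphi(x_{\tau-1})=\tfrac1m\varphi(y)+\big(1-\tfrac1m\big)\mathbb E\varphi(x^+).$$
Averaging (6) over $k=\tau-1$ and using $\lambda/m=\nu$, we obtain
$$\mathbb EF(x^+)-F(u)\le\tfrac{3\nu}2\big(\|u-y\|^2-\mathbb E\|u-x^+\|^2\big). \tag{7}$$

Now apply the usual momentum scheme. Put $z_0=w_0$ and $\vartheta_j=2/(j+2)$. Run a stage from $y_j=(1-\vartheta_j)w_j+\vartheta_jz_j$ to obtain $w_{j+1}$, and set $z_{j+1}=z_j+(w_{j+1}-y_j)/\vartheta_j$.

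Write $E_j=\mathbb EF(w_j)-F(w^\star)$. Using (7) with $u=(1-\vartheta_j)w_j+\vartheta_jw^\star$ gives
$$\frac{E_{j+1}}{\vartheta_j^2}+\frac{3\nu}2\mathbb E\|z_{j+1}-w^\star\|^2\le\frac{1-\vartheta_j}{\vartheta_j^2}E_j+\frac{3\nu}2\mathbb E\|z_j-w^\star\|^2.$$
Since $\vartheta_0=1$ and $(1-\vartheta_j)/\vartheta_j^2\le\vartheta_{j-1}^{-2}$, this telescopes to
$$E_J\le\frac{12\alpha\|w_0-w^\star\|^2}{(J+1)^2}.$$

For $J=\lceil10\sqrt{\alpha/\sigma}\rceil$, strong convexity gives $\mathbb E\|w_J-w^\star\|^2\le\frac14\|w_0-w^\star\|^2$. Start at $0$ and run this scheme $\lceil\log_2(2/\epsilon)\rceil$ times in succession. Abort if the cost exceeds four times its expected upper bound. By Markov's inequality, an error above $\epsilon\|w^\star\|$ and an abort each have probability at most $1/4$. This proves (b).

Finally, by (a), success requires $Q\ge\frac N9\sqrt{\alpha/\sigma}\log\frac1{2\epsilon}$, and also $Q\ge N/2$ when $\epsilon<1/2$. The last assertion follows. ∎

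### A.2 Proof of Theorem 2

**Part (a).** Let $U\in\mathbb R^{d\times NT}$ have Haar-random orthonormal columns $u_{tj}$. Put $R=12c_0\Lambda$ and $\zeta(x)=1-\chi(\|x\|/R)$. Define
$$\tilde f_i(x)=\zeta(x)f_i(U^\top x)+\tfrac14\|x\|^2,\qquad \tilde f=\frac1N\sum_i\tilde f_i,\qquad F_i(w)=br^2\tilde f_i(w/r),$$
where $b$ and $r$ are chosen next.

*Step 1: admissibility.* We have $\|\nabla\zeta\|\le c_0/R$ and $\|\nabla^2\zeta\|\le2c_0/R^2$. On the support of $\zeta$, we have $|f_i(U^\top x)|\le\Lambda R$. The derivatives of $\zeta$ therefore contribute at most $4c_0\Lambda/R<1$ to the Hessian.

By Lemma 4(1), $\tilde f_i$ has curvature in $[-C_1a\kappa,C_1a]$ for an absolute constant $C_1\ge1$. Choose
$$b=\frac\lambda{2C_1a},\qquad r^2=\frac{32\epsilon^2}{b^2N},\qquad T=\Big\lfloor\frac{b\Delta}{32(1+c_0)\epsilon^2}\Big\rfloor.$$
Then $\alpha/(32C_1)\le b\le\alpha$, and $T\ge1$ if $c$ is small enough.

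Each $F_i$ has curvature in $[-\lambda\kappa/2,\lambda/2]\subseteq[\lambda(1-\kappa),\lambda/2]$, so Proposition 1(b) applies. Lemma 4(2) gives $F(0)-\inf F\le br^2(1+c_0)NT\le\Delta$.

*Step 2: a truncated run.* Start with $Z=\varnothing$. When client $i$ is activated, replace $Z$ by its smallest superset that is closed for $i$, and reveal the columns indexed by $Z$. Answer queries using $f_i\circ P_Z$ in place of $f_i$. This function obeys the same curvature and Lipschitz bounds, so (5) still has a unique solution.

Each of these solutions, and the output, is determined by the columns revealed so far. Given those columns, an unrevealed column is uniform on the unit sphere of a subspace of dimension at least $d-NT$.

Let $w$ be one of these at most $M+1$ points, and put $x=w/r$. If $\|x\|\le R$, Chebyshev's inequality shows that a given unrevealed column satisfies $|\langle u_{tj},x\rangle|\ge1/2$ with probability at most $4R^2/(d-NT)$. Take
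$$d=NT+\lceil40(M+1)NTR^2\rceil.$$
With probability at least $0.9$, this happens for none of the points and columns.

On that event, the true and truncated functions agree near every solution of (5). This follows from Lemma 4(4) when $\|x\|\le R$, and from $\zeta=0$ otherwise. By uniqueness in (5) and induction, the true run equals the truncated run.

*Step 3: progress is slow.* Let $\tau_t$ be the first activation after which $Z$ contains more than $N/3$ pairs of row $t$, and put $\tau_0=1$. Row $t$ gains nothing before activation $\tau_{t-1}$, and it gains at most one pair per activation. Thus $\tau_t\ge\tau_{t-1}+\lfloor N/3\rfloor$.

For small $c$ we have $Q\le T\lfloor N/3\rfloor<\tau_T$. So at most $N/3$ pairs of row $T$ are ever revealed.

*Step 4: the gradient is large.* Put $x=\hat w/r$.

If $\|x\|<R/2$, then $\zeta=1$ near $x$, and $s_T\le1/3$ at $U^\top x$. Since $U^\top\nabla\tilde f(x)=\nabla f(U^\top x)+U^\top x/2$, Lemma 4(3) gives $\|\nabla\tilde f(x)\|^2>N/32$.

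If $\|x\|\ge R/2$, then $\|\nabla\tilde f(x)\|\ge R/4-2c_0\Lambda\ge\sqrt N$.

In both cases $\|\nabla F(\hat w)\|=br\|\nabla\tilde f(x)\|>\epsilon$.

**Part (b).** In Algorithm 1, put $\xi_k=\lambda(\bar\theta(w_k)-v_k)$ and $D_k=D(w_{k+1},w_k)$. Then $w_{k+1}-w_k=-(\nabla F(w_k)+\xi_k)/\lambda$, so (4) becomes
$$F(w_{k+1})=F(w_k)-\frac{\|\nabla F(w_k)\|^2}{2\lambda}+\frac{\|\xi_k\|^2}{2\lambda}-D_k.$$
We have $\xi_0=0$, and Lemma 1 gives $\mathbb E\|\xi_{k+1}\|^2\le\mathbb E\|\xi_k\|^2+2\nu\,\mathbb ED_k$. Hence
$$\sum_{k<m}\mathbb E\|\xi_k\|^2\le2\lambda\sum_{k<m}\mathbb ED_k.$$

The last two terms of the identity therefore have a nonpositive expected sum over each epoch. Run $J$ epochs from $0$, and output one of the $Jm$ iterates $w_k$ with $k<m$, chosen uniformly. Then
$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{2\lambda\Delta}{Jm}\le\frac{4\alpha\Delta}J.$$
Take $J=\lceil8\alpha\Delta/\epsilon^2\rceil$ and apply Markov's inequality. ∎

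### A.3 Proof of Proposition 1

We have $G_i(w)=h_i^*(\lambda w)$, where $h_i^*$ is the convex conjugate. The conjugate of a $\mu$-strongly convex function is convex and $(1/\mu)$-smooth, and its gradient is the maximizer in its definition. This proves (a).

For (b), the function $g(u)=\|u\|^2/(2\lambda)-F_i(u/\lambda)$ has curvature in $[1/(2\lambda),1/\mu]$. Its conjugate $h_i=g^*$ has curvature in $[\mu,2\lambda]$ and satisfies (2). It is quadratic if $g$ is. ∎

### A.4 Proof of Lemma 1

The mean is immediate. Since $G_i$ is convex and $\kappa\lambda$-smooth, [10, Theorem 2.1.5] gives
$$\|\nabla G_i(x)-\nabla G_i(y)\|^2\le2\kappa\lambda\big(G_i(x)-G_i(y)-\langle\nabla G_i(y),x-y\rangle\big).$$
Average over $i$ and divide by $B\ge\kappa m$. ∎

### A.5 Proof of Lemma 2

If $v$ ends in $i$, then $v^-$ does not, and $v^-$ has only one child ending in $i$. So $16K_i$ is block diagonal, with blocks
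$$(0),\qquad(k),\qquad\begin{pmatrix}k&\sqrt k\\\sqrt k&0\end{pmatrix}.$$
Their eigenvalues lie in $[-1,k+1]$. Since $\beta\le1/16$ and $k\le N$,
$$(1-\kappa)I\preceq-\tfrac{\kappa+1}{16}I\preceq H_i\preceq\big(\tfrac14+\tfrac18+\tfrac1{16}+\tfrac1{16}\big)I=\tfrac12I.$$

Let $A=(N-1)^{-1/2}\sum_ve_ve_{v^-}^\top$. Each word of length less than $T$ has exactly $N-1$ children, so $\|A\|\le1$. Summing the definitions gives
$$\bar H=(\sigma+2\beta)I-\beta(A+A^\top)\succeq\sigma I.$$

Let $\mathbf 1_t$ be the indicator of the words of length $t$, normalized to unit length, with $\mathbf 1_0=\mathbf 1_{T+1}=0$. Then $A\mathbf 1_t=\mathbf 1_{t+1}$ and $A^\top\mathbf 1_t=\mathbf 1_{t-1}$ for $1\le t\le T$. The right side of the linear system is a multiple of $\mathbf 1_1$. Solving the resulting three-term recurrence gives $x^\star=\sum_ty_t\mathbf 1_t$, where
$$y_t\propto\sinh\big((T+1-t)\omega\big),\qquad\cosh\omega=1+\frac\sigma{2\beta}.$$

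We have $y_t/y_1\le e^{-(t-1)\omega}$, with equality in the limit $T\to\infty$. By dominated convergence,
$$\frac{\sum_{t>j}y_t^2}{\sum_ty_t^2}\longrightarrow e^{-2j\omega}.$$
Finally, $N\ge3$ gives $\beta\ge\alpha/20$. Since $\cosh\omega\ge1+\omega^2/2$, we get $2\omega\le2\sqrt{\sigma/\beta}\le9\sqrt{\sigma/\alpha}$. ∎

### A.6 Proof of Lemma 3

Draw a uniform word of length $t$ letter by letter. Match each letter to its first occurrence after the previous match, with waiting time infinite if there is none.

Given the earlier letters, the next letter is uniform among at least $N-1$ possibilities, and different letters occupy different positions. So the next waiting time is at most an integer $x\geq0$ with probability at most $x/(N-1)$.

The total waiting time therefore stochastically dominates a sum of $t$ independent uniform variables on $\{1,\dots,N-1\}$. That sum is symmetric about $tN/2>Q$, so it is at most $Q$ with probability at most $1/2$. A word is a subsequence only if this greedy matching ends within $Q$ positions. ∎

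### A.7 Proof of Lemma 4

**(1)** The value at zero is immediate. Every partial derivative of $f_i$ is bounded by $C(N+a)$, which gives the Lipschitz bound.

Differentiate along a direction $\delta$ with rows $\delta_t$, setting $\delta_0=0$. Then
$$|\dot s_t|\le\frac{c_0\|\delta_t\|}{\sqrt N},\qquad|\ddot s_t|\le\frac{c_0\|\delta_t\|^2}N.$$
With $u=s_{t-1}+x_{ti}/a$, the second derivative of the $t$-th term of $f_i$ is
$$-Na\chi'(u)\Big(\dot s_{t-1}+\frac{\delta_{ti}}a\Big)^2+Na\chi'(s_{t-1})\dot s_{t-1}^2-Na\big(\chi(u)-\chi(s_{t-1})\big)\ddot s_{t-1}-Nc_0\ddot s_t.$$
The first term is nonpositive and at least $-Ca\|\delta_{t-1}\|^2-C(N/a)\delta_{ti}^2$. The other terms have absolute value at most $Ca(\|\delta_{t-1}\|^2+\|\delta_t\|^2)$. Sum over $t$ and use $N/a\le\kappa a$.

**(2)** Since $\psi$ is $1$-Lipschitz and $s_t\le1$,
$$f(x)+\tfrac14\|x\|^2\ge\sum_{t,j}\big(-|x_{tj}|-c_0+\tfrac14x_{tj}^2\big)\ge-(1+c_0)NT.$$

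**(3)** Let $g=\nabla f(x)+x/2$. Its entries are
$$g_{tj}=\frac{x_{tj}}2-\chi\Big(s_{t-1}+\frac{x_{tj}}a\Big)-\chi'(x_{tj})\,b_t,$$
where $b_T=c_0$ and, for $t<T$,
$$b_t=c_0+\frac aN\sum_i\Big[\chi\Big(s_t+\frac{x_{t+1,i}}a\Big)-\chi(s_t)\Big].$$

Suppose $\|g\|^2\le N/32$. If $x_{tj}<0$, then $\chi'(x_{tj})=0$ and $g_{tj}\le x_{tj}/2$. So in every row, the negative parts of the entries have sum of squares at most $N/8$, and hence average at most $1$. As $\chi$ is nondecreasing and $c_0$-Lipschitz, every $b_t$ is nonnegative.

Take the first $t$ with $s_t<7/8$. Then $s_{t-1}\ge7/8$, and more than $N/8$ entries of row $t$ are below $3/4$. For each such entry there are two cases.

- If $x_{tj}\ge-2$, then $s_{t-1}+x_{tj}/a\ge3/4$, so $g_{tj}\le-5/8$.
- If $x_{tj}<-2$, then $g_{tj}\le-1$.

Thus $\|g\|^2>\frac N8\cdot\frac{25}{64}>\frac N{32}$, a contradiction.

**(4)** Coordinates outside $Z$ contribute nothing to any $s_t$. If $(t,i)\notin Z$, then $t\ge2$ and $s_{t-1}\le1/3$. Hence
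$$s_{t-1}+\frac{|x_{ti}|}a<\frac13+\frac1{32}<\frac12,$$
and both $\psi$-terms of row $t$ vanish at $x$ and at $P_Zx$. So $f_i(x)=f_i(P_Zx)$. The hypothesis on $x$ is an open condition, so the identity holds in a neighborhood. ∎
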